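# FuseBiO: Optimal Performative Hypergradients Without Learning the Distribution Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilevel performative prediction, each level's decision shifts the data seen by the other level. The existing hypergradient method for unknown location families estimates both shift matrices, at a cost that grows with the dimensions of the lower-level model and of the data. We show that neither matrix has to be learned. Let $d_x$ be the upper-level dimension and $\kappa$ the lower-level condition number. With perturbations of at most unit length, the minimax mean-square error of the hypergradient from $N$ observations is
$$\Theta\big(\min\{\kappa^2,\ (\kappa^6+\kappa^2d_x^2)/N\}\big),$$
whatever the other three dimensions are. The rate holds even when $N$ is too small to estimate either matrix. Our estimator, FuseBiO, merges a pathwise estimate and a finite-difference estimate through a sequence of orthogonal projections. It yields $\epsilon$-stationary points of the nonconvex performative risk from $\mathcal O(d_x^2\epsilon^{-2})$ observations in total. When the upper-level decision is a scalar, the optimal total is $\widetilde\Theta(\kappa^6\epsilon^{-1})$.

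## 1 Introduction

Hypergradient methods optimize an upper-level (UL) decision by differentiating through a lower-level (LL) problem. When the data distributions are fixed, their sample requirements depend on smoothness, variance and conditioning, but not on the size of the LL model or the number of features (Ghadimi & Wang, 2018; Ji et al., 2021).

This matters because the UL decision is often the smallest object in the problem. A lender may set one interest rate, while the scoring model trained beneath it and the borrower records have thousands of coordinates. Lending is also performative, since deployed decisions change the data (Perdomo et al., 2020). Following Lu (2023) and Anonymous (2026), we consider
$$
\min_{x\in\mathbb R^{d_x}}\Phi(x)=\mathop{\mathbb E}_{\xi\sim\mathcal C(y^*(x))}f(x,y^*(x);\xi),\qquad
y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\mathop{\mathbb E}_{\zeta\sim\mathcal D(x)}g(x,y;\zeta).\tag{1}
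$$
The distribution maps are location families:
$$
\mathcal D(x):\ \zeta=\zeta^{(0)}+A^{(d)}x\in\mathbb R^{d_\zeta},\qquad
\mathcal C(y):\ \xi=\xi^{(0)}+A^{(c)}y\in\mathbb R^{d_\xi}.\tag{2}
$$
The losses are known. The two matrices and the laws of $\zeta^{(0)},\xi^{(0)}$ are unknown. An *observation* is one independent draw from $\mathcal D(x')$ or $\mathcal C(y')$ at a point chosen by the learner. A point $x$ is *$\epsilon$-stationary* if $\|\nabla\Phi(x)\|^2\le\epsilon$.

AdaBiO (Anonymous, 2026) estimates both matrices and substitutes them into the hypergradient. The constants in its estimation bounds contain $d_x\mathbb E\|\zeta^{(0)}\|^2$ and $d_y\mathbb E\|\xi^{(0)}\|^2$, which equal $d_xd_\zeta$ and $d_yd_\xi$ for isotropic noise. Its perturbations also have length about $\sqrt{d_x}$ and $\sqrt{d_y}$. Yet the hypergradient consists of only $d_x$ numbers. We therefore ask: **how many observations does a performative hypergradient cost, and must the maps be learned to obtain it?**

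There are three obstacles. First, the usual formula applies the transposes of the unknown matrices, whereas a deployment reveals only their forward action. Second, the matrices act in series, so the direction in which $A^{(c)}$ should be probed depends on $A^{(d)}$. A noisy estimate of that direction has a large norm, and scaling it to unit length destroys the signal. Third, finite differences reduce this norm but converge slowly, because different deployments do not share random numbers.

### 1.1 Contributions

- **FuseBiO algorithm.** We combine two estimates of the LL cross derivative into a vector with bounded mean-square norm and error $\mathcal O(n^{-1/2})$ in each fixed direction. The vector need not be consistent in norm. It is nevertheless good enough to aim a probe at the UL map.
- **Minimax rate.** We determine the optimal hypergradient error jointly in $N$, $\kappa$ and all four dimensions, without logarithmic factors. We also show that estimating the maps, or observing only exact LL responses, cannot give this rate.
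- **Stationary points.** We obtain total sample bounds free of $d_y,d_\zeta,d_\xi$ and of the norms of the iterates. They are optimal up to logarithms for a scalar UL decision, and optimal in $d_x$ and $\epsilon$ for a locally strongly convex risk. We do not claim optimality of the general nonconvex bound for $d_x\ge2$.

**Table 1:** Observations needed for mean-square error $\epsilon$ or for $\epsilon$-stationarity, with $\kappa$ and the initial gap fixed.

| Method | One hypergradient | Stationary point |
|---|---|---|
| AdaBiO (Anonymous, 2026) | $\widetilde{\mathcal O}(D\epsilon^{-1})$ | $\widetilde{\mathcal O}(D\epsilon^{-1}+\epsilon^{-2})$ |
| Zeroth-order (Hikima & Takeda, 2025) | $\mathcal O(d_x^2\epsilon^{-2})$ | $\mathcal O(d_x^2\epsilon^{-3})$ |
| FuseBiO (this paper) | $\Theta(d_x^2\epsilon^{-1})$ | $\mathcal O(d_x^2\epsilon^{-2})$; $\widetilde\Theta(\epsilon^{-1})$ if $d_x=1$ |

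Here $D=d_xd_\zeta+d_yd_\xi$. The AdaBiO row assumes bounded iterates and includes its draws from the base distributions. Its total can be smaller than ours when $D\ll d_x^2/\epsilon$. The zeroth-order row assumes unbiased values of $\Phi$ with bounded variance and does not need (2).

## 2 Proposed FuseBiO Algorithm

Algorithm 1 estimates one column of the LL cross derivative. Algorithm 2 uses these estimates to choose the UL probes and assemble the hypergradient.

### 2.1 Forward Form of the Hypergradient

Write $\nabla^2_{yx}g$ and $\nabla^2_{y\zeta}g$ for the Jacobians of $\nabla_yg$ in $x$ and $\zeta$. At a pair $(x,y)$, with expectations under $\mathcal D(x)$ and $\mathcal C(y)$, define
$$
J=\mathbb E[\nabla^2_{yx}g+\nabla^2_{y\zeta}g\,A^{(d)}],\qquad H=\mathbb E\nabla^2_{yy}g,\qquad (p_x,p_y,p_\xi)=\mathbb E(\nabla_xf,\nabla_yf,\nabla_\xi f),
$$
and let $b=p_y+(A^{(c)})^\top p_\xi$. Implicit differentiation gives
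$$
\nabla\Phi(x)=\Gamma(x,y^*(x)),\qquad \Gamma(x,y)=p_x-J^\top H^{-1}b,\tag{3}
$$
as in Anonymous (2026). With $z_i=-H^{-1}Je_i$, the coordinates of $\Gamma$ are
$$
\Gamma_i=p_{x,i}+\langle p_y,z_i\rangle+\langle p_\xi,A^{(c)}z_i\rangle .
$$
Given an estimate $\widehat z_i$, we can measure $A^{(c)}\widehat z_i$ by moving $y$ one unit along $\widehat z_i$ and rescaling. This multiplies the observation noise by $\|\widehat z_i\|$. We thus need an estimate of $Je_i$ that is short and is accurate along the unknown vector $H^{-1}b$.

### 2.2 Two Estimators and Their Fusion

Fix $(x,y)$, a unit vector $e$ and an integer $n\ge1$.

**Pathwise estimator.** Draw $\zeta,\zeta'\sim\mathcal D(x)$ and $\zeta''\sim\mathcal D(x+e)$, and set
$$
V=\nabla^2_{yx}g(x,y;\zeta)\,e+\nabla^2_{y\zeta}g(x,y;\zeta)(\zeta''-\zeta').\tag{4}
$$
This is unbiased for $Je$ and has bounded variance in each direction. However, the average of $n$ copies can have squared norm of order $\min\{d_y,d_\zeta\}/n$.

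**Finite-difference estimator.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Put $\Pi_{-1}=0$ and $K=\lfloor\log_4\sqrt n\rfloor$. For $j\ge0$, let
$$
\Pi_j(z)=\chi(4^{-j}\|z\|^2)z,\qquad h_j=\Pi_j-\Pi_{j-1},\qquad t_j=4^{j-K}.
$$
Choose $j\ge0$ with probability $2^{-j-1}$. If $j>K$, set $W=0$. Otherwise draw fresh $\zeta^+\sim\mathcal D(x+t_je)$ and $\zeta^-\sim\mathcal D(x)$, and set
$$
W=\frac{2^{j+1}}{t_j}\Big[h_j\big(\nabla_yg(x+t_je,y;\zeta^+)\big)-h_j\big(\nabla_yg(x,y;\zeta^-)\big)\Big].\tag{5}
$$
Large gradients are rare, so they can be differenced over longer steps at little cost in bias. This keeps $\|W\|=\mathcal O(\sqrt n)$ under a variance assumption alone. The average of $n$ copies has bounded mean-square norm, but its error in a single direction can be of constant order.

Algorithm 1 keeps the good property of each estimator. It relies on $V$ in the few directions where the copies of $W$ have fluctuated, and on $W$ elsewhere.

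> **Algorithm 1** Fused estimate of $Je$
>
> **Require:** $x,y,e,n$
> 1. Set $s_0=0$.
> 2. For $k=1,\dots,n$, draw a fresh pair $(V_k,W_k)$ by (4) and (5), and set $s_k=Q_ks_{k-1}+W_k-V_k$. Here $Q_k$ is the orthogonal projector onto $W_k^\perp$.
> 3. Return $\widehat m=\frac1n\big(s_n+\sum_{k=1}^nV_k\big)$.

### 2.3 FuseBiO for the Performative Hypergradient

> **Algorithm 2** FuseBiO
>
> **Require:** $x,n$. Put $N_0=d_xn$. All batches are fresh.
> 1. Draw $N_0$ samples from $\mathcal D(x)$, and let $\widehat y$ minimize their average LL loss.
> 2. Average $\nabla^2_{yy}g(x,\widehat y;\cdot)$ over $N_0$ samples from $\mathcal D(x)$ to get $\widehat H$.
> 3. Average $\nabla f(x,\widehat y;\cdot)$ over $N_0$ samples from $\mathcal C(\widehat y)$ to get $(\widehat p_x,\widehat p_y,\widehat p_\xi)$.
> 4. For $i=1,\dots,d_x$:
>    - Get $\widehat m_i$ from Algorithm 1 at $(x,\widehat y,e_i,n)$, and set $\widehat z_i=-\widehat H^{-1}\widehat m_i$.
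>    - Let $\bar\xi^+$ and $\bar\xi^-$ be means of $n$ samples from $\mathcal C(\widehat y+\widehat z_i/\|\widehat z_i\|)$ and $\mathcal C(\widehat y)$. Set $w_i=\|\widehat z_i\|(\bar\xi^+-\bar\xi^-)$, or $w_i=0$ if $\widehat z_i=0$.
>    - Set $[\widehat\nabla\Phi(x)]_i=\widehat p_{x,i}+\langle\widehat p_y,\widehat z_i\rangle+\langle\widehat p_\xi,w_i\rangle$.
> 5. Return $\widehat\nabla\Phi(x)$.

FuseBiO uses at most $10d_xn$ observations, each taken within distance one of $x$ or $\widehat y$. Its only tuning parameter is $n$. We count observations throughout and treat the strongly convex empirical problem and the $d_x$ linear systems as solved exactly. Some limit on perturbation length is needed, since arbitrarily distant deployments reveal the matrices with arbitrarily little noise.

## 3 Main Theoretical Results

We use the assumptions of Anonymous (2026), with their constants collected into one number $L\ge5$ and with sub-Gaussian noise relaxed to bounded covariance. Matrix norms are operator norms unless marked otherwise.

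**Assumption 1.** The maps have the form (2), with $\|A^{(d)}\|,\|A^{(c)}\|\le L$ and $\operatorname{Cov}(\zeta^{(0)}),\operatorname{Cov}(\xi^{(0)})\preceq L^2I$.

**Assumption 2.** Each $g(x,\cdot\,;\zeta)$ is $\gamma$-strongly convex, where $0<\gamma\le1$. We write $\kappa=L/\gamma$.

**Assumption 3.** As functions of all three arguments, $f$ and $\nabla_yg$ have derivatives that are bounded by $L$ and are $L$-Lipschitz.

**Assumption 4.** For all $x,y$, we have $\mathbb E\|\nabla_yg-\mathbb E\nabla_yg\|^2\le L^2$ under $\mathcal D(x)$.

Below, $c$ and $C$ are positive constants that depend only on $L$ and may change between occurrences. We begin with a general statement about Algorithm 1.

**Proposition 1 (Fusion).** *Let $(V_k,W_k)_{k\le n}$ be i.i.d. pairs of random vectors satisfying*
$$\mathbb EV_k=m,\qquad \operatorname{Cov}(V_k)\preceq\tau^2I,\qquad \|W_k\|\le M,\qquad \|\mathbb EW_k-m\|\le\beta.$$
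*Then, for every fixed vector $a$, the output of Algorithm 1 satisfies*
$$
\mathbb E\langle a,\widehat m-m\rangle^2\le\Big(\frac{4M^2}{n^2}+\frac{16\tau^2}{n}+2\beta^2\Big)\|a\|^2,\qquad
\mathbb E\|\widehat m-m\|^2\le\frac{4M^2}{n}+8\tau^2+2\beta^2 .
$$

Averaging the $W_k$ would give $M^2/n$ in the first bound. Averaging the $V_k$ would put the dimension in the second. The next lemma shows that (4) and (5) have the parameters needed to benefit from fusion.

**Lemma 1.** *Under Assumptions 1–4, let $\rho=\|y-y^*(x)\|$. Then*
$$
\mathbb EV=Je,\qquad \operatorname{Cov}(V)\preceq CI,\qquad \|W\|\le8\sqrt n,\qquad \|\mathbb EW-Je\|\le C\min\{1,\ n^{-1/2}+\rho\}.
$$

Let $\mathcal R(N)$ be the minimax mean-square error for estimating $\nabla\Phi(x)$. The supremum is over $x$ and all instances satisfying Assumptions 1–4 with the given $L$, $\gamma$ and dimensions. The infimum is over adaptive randomized procedures that know $f,g,x$, take at most $N$ observations, and deploy UL decisions within distance one of $x$.

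**Theorem 1 (Minimax hypergradient error).** *Under Assumptions 1–4, FuseBiO satisfies*
$$
\mathbb E\|\widehat\nabla\Phi(x)-\nabla\Phi(x)\|^2\le C\,\frac{\kappa^6+\kappa^2d_x^2}{d_xn}.\tag{6}
$$
*For all $N,d_x,d_\zeta,d_\xi\ge1$ and $d_y\ge2$,*
$$
c\,\kappa^2\min\Big\{1,\frac{\kappa^4+d_x^2}{N}\Big\}\le\mathcal R(N)\le C\,\kappa^2\min\Big\{1,\frac{\kappa^4+d_x^2}{N}\Big\}.\tag{7}
$$
*The upper bound uses LL perturbations of length one. The lower bound allows arbitrary LL deployments and uses only centered sub-Gaussian base distributions.*

The $\kappa^6$ term in the lower bound already occurs when both matrices are zero. The additional worst-case cost of performativity at both levels is therefore the term $\kappa^2d_x^2/N$. Neither of the existing routes attains this rate.

**Proposition 2 (Limits of existing routes).** *The following hold in the worst case over Assumptions 1–4.*

- *(i) Suppose all deployments have norm at most $2$. Every estimator of $A^{(c)}$ from $N\le d_y^2$ observations has mean-square error at least $1/32$. So does every estimator of $A^{(d)}$ from $N\le d_\zeta$ observations.*
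- *(ii) Suppose UL data can be observed only at exact responses $y^*(x')$. Every estimator of $\nabla\Phi(x)$ then has mean-square error at least $1/(4\sqrt N)$, even when all dimensions and $\gamma$ equal $1$.*

Part (i) shows that FuseBiO can be accurate while both maps remain unlearnable. Part (ii) covers methods that treat $\Phi$ as a black box. It also shows that the ability to perturb the LL decision, which AdaBiO assumes too, is necessary for the $1/N$ rate.

**Theorem 2 (Stationary points).** *Suppose Assumptions 1–4 hold and $\Phi(x_0)-\inf\Phi\le\Delta$, where $L$, $\gamma$ and $\Delta\ge1$ are known. Let $0<\epsilon\le73^{-2}$.*

- ***General case.*** *Gradient descent with FuseBiO returns $\bar x$ with $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon$ from $\mathcal O(\Delta(\kappa^9+\kappa^5d_x^2)\epsilon^{-2})$ observations.*
- ***Scalar UL decision.*** *If $d_x=1$, an $\epsilon$-stationary point can be found with probability at least $0.9$ from $\widetilde{\mathcal O}(\kappa^6\epsilon^{-1})$ observations, hiding logarithms of $\kappa,\Delta,1/\epsilon$. Every method with this guarantee needs $\Omega(\kappa^6\epsilon^{-1})$ observations.*
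- ***Locally strongly convex risk.*** *Suppose $\Phi$ is $\mu$-strongly convex on the unit ball and has a stationary point there. For fixed $\kappa$ and $\mu$, $\mathcal O(d_x^2\epsilon^{-1})$ observations give $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon$, using UL decisions of norm at most $2$. This order is optimal among such methods, already for $\gamma=1$ and $\mu=2^{-3/2}$.*

**Remark 1.** These counts include every random draw. The $\widetilde{\mathcal O}(\epsilon^{-1})$ sample complexity stated for AdaBiO covers map estimation only. That method also takes $\widetilde{\mathcal O}(\kappa^9\epsilon^{-2})$ draws from the base distributions.

## 4 Application to Strategic Learning

Consider a variant of the credit model of Anonymous (2026). A lender sets a scalar policy $x$, and a regularized logistic scorer $y$ is trained on the resulting population:
$$
g=\log\big(1+e^{-\langle y,E(\zeta)\rangle}\big)+\tfrac\gamma2\|y\|^2,\qquad f=\log\big(1+e^{-\langle y,E(\xi)\rangle}\big)+r(x).
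$$
Here $E$ is a label-signed encoder with $\|E\|\le1$, and $r\ge0$ is a policy cost. Both have bounded first and second derivatives.

The true and empirical LL solutions lie in the ball of radius $1/\gamma$. Our upper bounds use Assumptions 3 and 4 only on a convex set of $y$ containing these solutions. On this ball the assumptions hold with constants independent of the encoder width and the number of raw features.

For fixed $\gamma$ and maps satisfying Assumption 1, the lender therefore needs $\widetilde{\mathcal O}(\epsilon^{-1})$ borrower records to find an $\epsilon$-stationary policy, however large the scorer is. This is a consequence of Theorem 2; we report no experiments.

## 5 Conclusion

A performative hypergradient with mean-square error $\epsilon$ costs $\Theta((\kappa^6+\kappa^2d_x^2)/\epsilon)$ observations for small $\epsilon$. This can be arbitrarily less than the cost of learning either distribution map. The LL sensitivity need only be short and accurate in one unknown direction, and fusion provides both properties. It remains open whether the $\epsilon^{-2}$ total for nonconvex problems with $d_x\ge2$ can be improved without dependence on the other dimensions.

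## A Related Work

**Stochastic bilevel optimization.** Ghadimi & Wang (2018) and Ji et al. (2021) analyze hypergradient methods for fixed distributions. Forward-mode hypergradients appear in Franceschi et al. (2017). Gu et al. (2026) and Pan & Yang (2026) prove oracle lower bounds in which an ill-conditioned LL problem amplifies small effects. Our $\kappa^6$ instance uses the same kind of amplification against procedures that see whole samples. El Khoury et al. (2026) obtain parametric hypergradient rates for nonparametric conditional-moment problems with data from a fixed distribution.

**Performative prediction.** Miller et al. (2021), Izzo et al. (2021) and Lin & Zrnic (2024) fit a model of the distribution map. Cyffers et al. (2024) study pathwise performative gradients, of which (4) is an LL analogue. Without a response model, Hikima & Takeda (2025) and Chayti et al. (2026) obtain $\mathcal O(d_x^2\epsilon^{-3})$ samples for smooth risks in our normalization, and Du et al. (2026) give a trust-region method. Lu (2023) studies stable points of the bilevel problem. The closest work is Anonymous (2026), from which we take the model, the assumptions and formula (3).

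**Techniques.** Parmas et al. (2018) combine gradient estimators with scalar weights. Treating a dominant subspace and its complement with different estimators is the idea behind Hutch++ (Meyer et al., 2021). Inequality (8) is the classical potential argument for Kaczmarz and Widrow–Hoff updates (Cesa-Bianchi et al., 1996). The random level in (5) follows Rhee & Glynn (2015). The lower bounds use the methods of Le Cam and Assouad, and the $d_x^2$ calculation is similar to that of Shamir (2013). The scalar search uses Levin's work investment strategy (see Goldreich, 2017); Chewi et al. (2023) study scalar search with exact oracles. To our knowledge, the simultaneous guarantees in Proposition 1 and their use to pass a derivative through two unknown maps are new.

## B Proof of Proposition 1

Let $T_k=Q_nQ_{n-1}\cdots Q_{k+1}$ for $0\le k<n$, and let $T_n=I$. Unrolling the recursion gives $s_n=\sum_{k=1}^nT_k(W_k-V_k)$. Hence
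$$
\widehat m-m=\frac1n\sum_{k=1}^nX_k+\frac1n\sum_{k=1}^nT_k(\mathbb EW_k-m),
$$
where
$$X_k=T_k(W_k-\mathbb EW_k)+(I-T_k)(V_k-m).$$
Since $\|T_k\|\le1$, the second average has norm at most $\beta$. The matrix $T_k$ and the vectors $X_{k+1},\dots,X_n$ depend only on pairs with index above $k$. Conditionally on those pairs, $X_k$ has mean zero. All cross terms between distinct $X_k$ therefore vanish in expectation.

**Directional error.** Put $a_k=T_k^\top a$, so that $a_n=a$ and $a_{k-1}=Q_ka_k$. By Pythagoras,
$$\langle a_k,W_k\rangle^2=\|W_k\|^2\big(\|a_k\|^2-\|a_{k-1}\|^2\big).$$
The differences are nonnegative, so summing gives
$$
\sum_{k=1}^n\langle a_k,W_k\rangle^2\le M^2\|a\|^2.\tag{8}
$$
The vector $a_k$ is independent of $(V_k,W_k)$, and $\|a-a_k\|\le2\|a\|$. Bounding a conditional variance by the conditional second moment yields
$$\mathbb E\langle a,X_k\rangle^2\le2\mathbb E\langle a_k,W_k\rangle^2+8\tau^2\|a\|^2.$$
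By (8), these terms sum to at most $(2M^2+8n\tau^2)\|a\|^2$. The first claim follows from $(u+v)^2\le2u^2+2v^2$.

**Error in norm.** The matrix $I-T_k$ vanishes on the orthogonal complement of $W_{k+1},\dots,W_n$. It has rank at most $n-k$ and norm at most $2$, so $\|I-T_k\|_F^2\le4(n-k)$. Therefore
$$\mathbb E\|X_k\|^2\le2M^2+2\tau^2\mathbb E\|I-T_k\|_F^2\le2M^2+8\tau^2(n-k).$$
The sum is at most $2nM^2+4n^2\tau^2$, which gives the second claim. ∎

## C Proof of Lemma 1

For one base draw $\zeta^{(0)}$, define the random curve
$$\psi(t)=\nabla_yg\big(x+te,\,y;\ \zeta^{(0)}+A^{(d)}(x+te)\big).$$
By Assumptions 1 and 3, $\psi'$ is bounded by $\Lambda=2L^3$ and is $\Lambda$-Lipschitz. Moreover, $\mathbb E\psi'(0)=Je$.

**The estimator $V$.** We can write $V=\psi'(0)+\nabla^2_{y\zeta}g(x,y;\zeta)\eta$, where $\eta$ is the difference of two independent base draws and is independent of $\zeta$. Thus $\mathbb EV=Je$ and $\mathbb E\langle a,V\rangle^2\le(\Lambda^2+2L^4)\|a\|^2$ for all $a$.

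**The size of $W$.** We have $\|h_j(z)\|\le\|z\|$, and $h_j(z)=0$ when $\|z\|\ge2^{j+1}$. Hence
$$\|W\|\le2^{j+1}\cdot4^{K-j}\cdot2^{j+2}=8\cdot4^K\le8\sqrt n.$$

**The bias of $W$.** The Jacobian
$$D\Pi_0(z)=\chi(\|z\|^2)I+2\chi'(\|z\|^2)zz^\top$$
is bounded and Lipschitz, with constants independent of the dimension. Since $\Pi_j(z)=2^j\Pi_0(2^{-j}z)$ for $j\ge0$, the same holds uniformly for $D\Pi_j$ and $Dh_j$. Thus $\phi_j=h_j\circ\psi$ has a $C$-Lipschitz derivative.

By linearity of expectation, we may evaluate both terms of (5) on the same curve when computing the mean:
$$
\mathbb EW=\mathbb E\sum_{j=0}^K\frac{\phi_j(t_j)-\phi_j(0)}{t_j}.
$$
Let $Z=\|\psi(0)\|+\Lambda\ge1$, so that $\|\psi(t)\|\le Z$ on $[0,1]$. If $2^j\ge2Z$, then $j\ge1$ and $\phi_j$ vanishes on $[0,1]$. Taylor's inequality and $\sum_{j\le K}t_j\le4/3$ give
$$
\sum_{j=0}^K\Big\|\frac{\phi_j(t_j)-\phi_j(0)}{t_j}-\phi_j'(0)\Big\|
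\le C\sum_{j=0}^K4^{j-K}\mathbf 1\{2^j<2Z\}\le C\min\{1,4^{-K}Z^2\}.
$$
Next, $\sum_{j\le K}\phi_j'(0)=D\Pi_K(\psi(0))\psi'(0)$. This equals $\psi'(0)$ when $Z\le2^K$, and always differs from it by at most $C$. The difference is thus also at most $C\min\{1,4^{-K}Z^2\}$.

Optimality of $y^*(x)$ gives $\|\mathbb E\psi(0)\|\le L\rho$, so Assumption 4 implies $\mathbb EZ^2\le C(1+\rho^2)$. Since $4^{-K}\le4/\sqrt n$,
$$\|\mathbb EW-Je\|\le C\min\{1,(1+\rho^2)n^{-1/2}\}.$$
Considering $\rho\le1$ and $\rho>1$ separately gives the stated bound. ∎

## D Proof of Theorem 1

### D.1 Upper Bound

Writing all expectations over the base draws shows that $J,H,p_x,b$ are bounded by $C$ and are $C$-Lipschitz in $(x,y)$. We also have $\|H^{-1}\|\le\kappa$ and $H_1^{-1}-H_2^{-1}=H_1^{-1}(H_2-H_1)H_2^{-1}$. It follows that
$$
\|\Gamma\|\le C\kappa,\qquad \Gamma\text{ is }C\kappa^2\text{-Lipschitz}.\tag{9}
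$$
The Jacobian of $y^*$ is $-H^{-1}J$, so $\nabla\Phi$ is $L_\Phi$-Lipschitz with $L_\Phi=C\kappa^3$.

In the rest of this subsection, $J,H,p_x,b$ are evaluated at $(x,\widehat y)$. Define
$$
\rho=\|\widehat y-y^*(x)\|,\quad \widehat b=\widehat p_y+(A^{(c)})^\top\widehat p_\xi,\quad \widehat a=\widehat H^{-1}\widehat b,\quad \widetilde\Gamma=\widehat p_x-J^\top\widehat a .
$$
These quantities appear only in the analysis. Assumption 2 gives $\widehat H\succeq\gamma I$, so $\|\widehat a\|\le C\kappa$.

**Step 1: the LL solution.** By strong convexity, $\gamma\rho$ is at most the norm of the empirical LL gradient at $y^*(x)$. That gradient has mean zero and second moment at most $L^2/N_0$. With (9),
$$
\mathbb E\rho^2\le\kappa^2/N_0,\qquad \mathbb E\|\Gamma(x,\widehat y)-\nabla\Phi(x)\|^2\le C\kappa^6/N_0.\tag{10}
$$

**Step 2: the sample averages.** We have
$$\widehat a-H^{-1}b=\widehat H^{-1}\big[(\widehat b-b)+(H-\widehat H)H^{-1}b\big].$$
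Given $\widehat y$, the bracket is an average of $N_0$ independent centered vectors of norm at most $C\kappa$. The same is true of $\widehat p_x-p_x$. Therefore
$$
\mathbb E\|\widetilde\Gamma-\Gamma(x,\widehat y)\|^2\le C\kappa^4/N_0.\tag{11}
$$

**Step 3: the two maps.** Let $\nu_i=\langle\widehat p_\xi,w_i-A^{(c)}\widehat z_i\rangle$. Since $\widehat H$ is symmetric,
$$
[\widehat\nabla\Phi(x)]_i-\widetilde\Gamma_i=-\langle\widehat a,\widehat m_i-Je_i\rangle+\nu_i .
$$
Let $\mathcal F$ be generated by the samples in lines 1–3 of Algorithm 2. Given $\mathcal F$, the vector $\widehat a$ is fixed and the pairs in Algorithm 1 are i.i.d. Proposition 1 and Lemma 1, with $M=8\sqrt n$, give
$$
\mathbb E[\langle\widehat a,\widehat m_i-Je_i\rangle^2\mid\mathcal F]\le C\kappa^2(n^{-1}+\rho^2),\qquad \mathbb E[\|\widehat m_i\|^2\mid\mathcal F]\le C.
$$
Given $\mathcal F$ and $\widehat m_i$, the vector $w_i$ has mean $A^{(c)}\widehat z_i$ and covariance at most $2L^2\|\widehat z_i\|^2I/n$. Since $\|\widehat p_\xi\|\le L$ and $\|\widehat z_i\|\le\kappa\|\widehat m_i\|$, we get $\mathbb E\nu_i^2\le C\kappa^2/n$. Summing over $i$ and using (10),
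$$
\mathbb E\|\widehat\nabla\Phi(x)-\widetilde\Gamma\|^2\le C(\kappa^2d_x^2+\kappa^4d_x)/N_0.\tag{12}
$$

Bounds (10)–(12) and $2\kappa^4d_x\le\kappa^6+\kappa^2d_x^2$ prove (6). For the upper bound in (7), use $n=\lfloor N/(10d_x)\rfloor$ when $N\ge10(\kappa^4+d_x^2)$. Otherwise output $0$ and apply (9).

### D.2 Lower Bound

We use the two-point and Pinsker inequalities (Tsybakov, 2009, Chapter 2). If two instances have targets $u_0,u_1$ and transcript laws $P_0,P_1$, every estimator satisfies
$$
\frac12\sum_{j=0}^1\mathbb E_j\|\widehat u-u_j\|^2\ge\frac{\|u_0-u_1\|^2}{4}\big(1-\mathrm{TV}(P_0,P_1)\big),\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2}.\tag{13}
$$
For adaptive procedures, the transcript divergence is the expected sum of the divergences of the individual observations.

Both constructions take $x=0$. Unused data coordinates are zero, and each unused LL coordinate contributes $\gamma y_j^2/2$ to $g$.

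**Instance I: conditioning.** Let $\varphi(u)=\int_0^u\gamma(2-\tanh(v/\gamma))\,dv$. Then $\gamma\le\varphi'\le3\gamma$ and $|\varphi''|\le1$. Set both matrices to zero and take
$$
g=\int_0^{y_1}\varphi(u)\,du+\gamma y_2^2-(x_1+\cos\zeta)(y_1+y_2),\qquad f=y_1-y_2 .
$$
For $s\in[0,1]$, let $\zeta^{(0)}$ equal $0$ with probability $(1+s)/2$ and each of $\pm\pi$ with probability $(1-s)/4$. Assumptions 1–4 hold with $L=5$, and $\mathbb E\cos\zeta=s$. The KL divergence of one observation from its law at $s=0$ is at most the $\chi^2$ divergence, which is $s^2$.

The LL solution is $y_1^*=\varphi^{-1}(x_1+s)$ and $y_2^*=(x_1+s)/(2\gamma)$. Thus $\partial_1\Phi(x)=q(x_1+s)$, where
$$
q(t)=\frac{\tanh u}{2\gamma(2-\tanh u)},\qquad u=\frac{\varphi^{-1}(t)}{\gamma}.
$$
The function $q$ has the sign of $t$. Since $|u|\ge|t|/(3\gamma^2)$,
$$
\frac1{36\gamma}\min\Big\{1,\frac{|t|}{\gamma^2}\Big\}\le|q(t)|\le\frac1{2\gamma}.\tag{14}
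$$
Compare $s=0$ with $s=(2N)^{-1/2}$. The transcripts have $\mathrm{TV}\le1/2$, so (13) and (14) give $\mathcal R(N)\ge c\kappa^2\min\{1,\kappa^4/N\}$.

**Instance II: dimension.** Take $g=\frac\gamma2\|y\|^2-y_1\zeta$, $f=\sin y_1$ and $\mathcal D(x)=\mathcal N(\langle\theta,x\rangle,1)$, where
$$\theta\in\{\pm s\}^{d_x},\qquad s^2=\tfrac1{16}\min\{1/d_x,\ d_x/N\}.$$
Then $\|\theta\|\le1/4$, the assumptions hold, and $\nabla\Phi(0)=\theta/\gamma$.

Allow any deployments $x'_t$ of norm at most $2$. Let $\theta^{(i)}$ be $\theta$ with coordinate $i$ flipped. Then
$$
\sum_{i=1}^{d_x}\mathrm{KL}(P_\theta\|P_{\theta^{(i)}})=2s^2\,\mathbb E_\theta\sum_t\|x'_t\|^2\le8s^2N\le d_x/2 .
$$
By Jensen's inequality, the average of $\mathrm{TV}(P_\theta,P_{\theta^{(i)}})$ over $i$ is at most $1/2$. Apply (13) to each coordinate and average over uniform $\theta$. Every estimator satisfies
$$
\mathbb E\|\widehat\theta-\theta\|^2\ge d_xs^2/2=\tfrac1{32}\min\{1,d_x^2/N\}.\tag{15}
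$$
Thus $\mathcal R(N)\ge c\kappa^2\min\{1,d_x^2/N\}$. The larger of the two lower bounds gives (7). ∎

## E Proof of Proposition 2

**(i)** For $A^{(c)}$, take $\mathcal C(y)=\mathcal N(\langle\theta,y\rangle,1)$. The proof of (15) applies with $d_y$ in place of $d_x$.

For $A^{(d)}$, take $\mathcal D(x)=\mathcal N(x_1\theta,I)$ with $\theta\in\{\pm s\}^{d_\zeta}$ and $s^2=1/(16d_\zeta)$. Flipping one coordinate gives $\mathrm{KL}\le8s^2N\le1/2$. Applying (13) coordinatewise gives error at least $d_\zeta s^2/2=1/32$.

In both cases $\theta$ is a row or column of the matrix, so the bounds hold in operator norm.

**(ii)** Let $\delta=(4N)^{-1/4}$, and take
$$g=\tfrac12\big(y-\delta^2\sin(x/\delta)\big)^2,\qquad f=\xi,\qquad \mathcal C(y)=\mathcal N(\pm y,1).$$
Both instances satisfy the assumptions, and $\Phi'(0)=\pm\delta$. Since $|y^*(x')|\le\delta^2$ everywhere, the transcripts have $\mathrm{KL}\le2N\delta^4=1/2$. By (13), the error is at least $\delta^2/2=1/(4\sqrt N)$. ∎

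## F Proof of Theorem 2

### F.1 General Case

Run $x_{r+1}=x_r-\widehat\nabla\Phi(x_r)/L_\Phi$. Smoothness gives
$$
\Phi(x_{r+1})\le\Phi(x_r)-\frac{\|\nabla\Phi(x_r)\|^2}{2L_\Phi}+\frac{\|\widehat\nabla\Phi(x_r)-\nabla\Phi(x_r)\|^2}{2L_\Phi}.
$$
By (6), $\mathcal O((\kappa^6+\kappa^2d_x^2)/\epsilon)$ observations per step make the conditional mean-square error at most $\epsilon/2$. Take $R=\lceil4L_\Phi\Delta/\epsilon\rceil$ and choose $\bar x$ uniformly from $x_0,\dots,x_{R-1}$. Telescoping gives
$$\mathbb E\|\nabla\Phi(\bar x)\|^2\le2L_\Phi\Delta/R+\epsilon/2\le\epsilon.$$
The observation count follows from $L_\Phi=C\kappa^3$.

### F.2 Scalar UL Decision

Put $\delta=\sqrt\epsilon$. For $h=\mathcal O(\kappa)$, (6) and Chebyshev's inequality show that $\mathcal O(\kappa^6/h^2)$ observations estimate $\Phi'(x)$ within $h$ with probability at least $3/4$. Taking a median of repetitions reduces the failure probability at logarithmic cost.

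The procedure below makes a number of such calls polynomial in $\kappa,\Delta,1/\delta$. At cost $\widetilde{\mathcal O}(\kappa^6/h^2)$ per call, all calls are therefore accurate with probability at least $0.95$. We describe its behavior on that event.

To *test* $x$, estimate $\Phi'(x)$ within $\delta/4$, and stop with output $x$ if the estimate has magnitude at most $3\delta/4$. Any output is $\epsilon$-stationary. If the test does not stop, then $|\Phi'(x)|>\delta/2$ and its sign is known. Test $x_0$ first. By reflection, assume that it finds $\Phi'(x_0)<0$.

**Finding a sign change.** Let $X$ be uniform on $[x_0,x_0+8\Delta/\delta]$, and let $U=(\Phi'(X)+\delta/2)_+$. The gap bound gives $\mathbb E\Phi'(X)\ge-\delta/8$, so $\mathbb EU\ge3\delta/8$.

Set $u_k=2^k\delta/8$. By (9), we can choose $\ell=\mathcal O(\log(\kappa/\delta))$ so that $U<u_\ell$ always. Then
$$U\le\delta/8+\sum_{k=0}^{\ell-1}u_k\mathbf 1\{U\ge u_k\}.$$
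Hence some $k<\ell$ satisfies $\Pr(U\ge u_k)\ge\delta/(4\ell u_k)$.

For each $k<\ell$, draw $\lceil12\ell u_k/\delta\rceil$ copies of $X$ and estimate $\Phi'$ at each within $u_k/2$. Accept a point if its estimate is at least $(u_k-\delta)/2$. Every point with $U\ge u_k$ is accepted at level $k$, and every accepted point has $\Phi'\ge-\delta/2$.

The probability that no level draws a point with $U\ge u_k$ is at most $e^{-3}<0.05$. If no point is accepted, the procedure stops and fails. This stage costs
$$\sum_{k<\ell}\frac{\ell u_k}{\delta}\,\widetilde{\mathcal O}\Big(\frac{\kappa^6}{u_k^2}\Big)=\widetilde{\mathcal O}\Big(\frac{\kappa^6}{\delta^2}\Big).$$

**Bisection.** Test an accepted point. Unless the test stops, $\Phi'$ is positive there. Bisect between $x_0$ and this point, testing each midpoint and keeping a sign change. Once the interval has length at most $\delta/(2L_\Phi)$, we have $|\Phi'|\le\delta/2$ throughout it, and the next test stops. This takes $\mathcal O(\log(L_\Phi\Delta/\epsilon))$ tests. The total cost is $\widetilde{\mathcal O}(\kappa^6/\epsilon)$, and the failure probability is at most $0.1$.

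**Lower bound.** Use Instance I with $x_0=0$ and $s\in\{0,s_1\}$, where $s_1=73\gamma^3\delta\le1$. The risk is minimized at $-s$, and (14) bounds the initial gap by $s/(2\gamma)\le1$.

By (14), every $\epsilon$-stationary point satisfies $|x+s|\le36\gamma^3\delta$. The two instances thus have disjoint sets of valid outputs. Success probability $0.9$ on both forces $\mathrm{TV}\ge0.8$. Since $\mathrm{KL}\le Ns_1^2$, we obtain $N\ge s_1^{-2}\ge c\kappa^6/\epsilon$.

### F.3 Locally Strongly Convex Risk

Here constants may also depend on $\kappa$ and $\mu$. Let $x^*$ be the stationary point in the unit ball. On that ball, the exact projected gradient step with stepsize $\alpha=\mu/L_\Phi^2$ contracts the distance to $x^*$ by the factor $\lambda=(1-\mu^2/L_\Phi^2)^{1/2}$.

Fix $\omega\in(\lambda,1)$. Start at $0$ and use FuseBiO with mean-square error at most $\omega^{2r}$ at step $r$. The root-mean-square distances $\sigma_r$ from the iterates to $x^*$ satisfy
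$$\sigma_{r+1}\le\lambda\sigma_r+\alpha\omega^r,$$
so $\sigma_r=\mathcal O(\omega^r)$. Since $\mathbb E\|\nabla\Phi(x_r)\|^2\le L_\Phi^2\sigma_r^2$, it suffices to stop when $\omega^{2r}$ falls below a small constant times $\epsilon$. The costs $\mathcal O(d_x^2\omega^{-2r})$ form a geometric series with sum $\mathcal O(d_x^2/\epsilon)$. All deployed UL decisions have norm at most $2$.

For the lower bound, use Instance II with $\gamma=1$ and $f=y_1+\sqrt{1+\|x\|^2}$. Then
$$\nabla\Phi(x)=\theta+\frac{x}{\sqrt{1+\|x\|^2}}.$$
The risk is $2^{-3/2}$-strongly convex on the unit ball, and its minimizer lies there because $\|\theta\|\le1/4$. Any output $\bar x$ defines the estimator $\widehat\theta=-\bar x/\sqrt{1+\|\bar x\|^2}$, which satisfies $\|\widehat\theta-\theta\|=\|\nabla\Phi(\bar x)\|$. By (15), the guarantee $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon$ requires $N\ge d_x^2/(32\epsilon)$. ∎
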